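\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{A short proof of exponential decay for the one-dimensional wave equation with localized damping and Wentzell boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the wave equation on an interval with a positive Lipschitz coefficient and a bounded nonnegative damping that is bounded away from zero on some subinterval. Both ends carry damped Wentzell conditions, one of them with integral action. Dahmani, Chitour, Nguyen and Roman proved that solutions converge exponentially to a steady state in the $L^2$ framework and, when the coefficient is constant, in the $L^p$ framework for $2<p<\infty$. We give short self-contained proofs of both theorems. The first follows from one explicit Lyapunov functional. The second follows from the first and from a pointwise estimate along reflected characteristics. This argument also covers the variable coefficient and $p=\infty$.
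\end{abstract}

\tableofcontents

\section{Introduction}

A string with a mass attached to an end obeys a wave equation whose boundary condition is itself a differential equation in time. Such Wentzell, or dynamic, conditions appear in models of overhead cranes and of drilling devices \cite{ConradMifdal,VFP}. Velocity feedback at the masses alone does not make the energy decay exponentially \cite{MRC,ConradMifdal}, so one adds damping inside the domain.

In \cite{CNR}, exponential stability was obtained by a Lyapunov functional when the damping acts everywhere. Dahmani, Chitour, Nguyen and Roman \cite{DCNR} then showed that damping on a subinterval is enough. They give two proofs in the $L^2$ setting. One uses three multipliers in succession, the last of which solves an elliptic problem. The other combines the Huang--Pr\"uss theorem with a resolvent estimate proved by contradiction. Their $L^p$ theorem requires, in addition, an input-to-state estimate and the $L^p$ decay theorem of Chitour and Nguyen \cite{CN} (see also \cite{KMJC}).

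More recently, Coron \cite{Coron} constructed a strict Lyapunov function for localized damping, in the $L^2$ setting with a constant coefficient and Dirichlet conditions. He combines two local multipliers with the energy of an auxiliary solution, which is defined through an elliptic problem and absorbs a zeroth-order term. He lists dynamic boundary conditions among the directions left to explore.

The system considered in \cite{DCNR}, and here, is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&u_{tt}-(a(x)u_x)_x=-q(x)u_t &&\text{in }\R_+\times(0,1),\\
&u_t(t,1)=\eta_1(t),\qquad u_t(t,0)=\zeta_1(t) &&\text{for }t\ge0,\\
&\dot\eta_1=-\alpha_1\eta_1-\alpha_2\eta_2-\beta_1u_x(t,1),\qquad \dot\eta_2=\eta_1 &&\text{for }t\ge0,\\
&\dot\zeta_1=-\gamma_1\zeta_1+\mu_1u_x(t,0) &&\text{for }t\ge0,\\
&(u,u_t,\eta_1,\eta_2,\zeta_1)|_{t=0}=(u_0,u_1,\eta_{1,0},\eta_{2,0},\zeta_{1,0}),
\end{aligned}\right.
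\end{equation}
under the following assumptions.
\begin{enumerate}
\item[(A1)] $a\in W^{1,\infty}(0,1)$, and $a\ge\underline a$ for some constant $\underline a>0$.
\item[(A2)] $q\in L^\infty(0,1)$, $q\ge0$ a.e., and $q\ge\underline q$ a.e.\ on a nonempty open interval $\omega\subset(0,1)$ for some constant $\underline q>0$.
\item[(A3)] The constants $\alpha_1,\alpha_2,\beta_1,\gamma_1,\mu_1$ are positive.
\end{enumerate}
The quantity $u(t,1)-\eta_2(t)$ is conserved, and we denote its value by
\begin{equation}\label{ustar}
u_*=u_0(1)-\eta_{2,0}.
\end{equation}

Our purpose is to give simpler proofs of the two main theorems of \cite{DCNR}, which say that the solution converges exponentially to the steady state $u\equiv u_*$. We use no elliptic multiplier, no spectral theory, no compactness argument and no earlier decay theorem.

Section~\ref{sec:results} states the results and describes the ideas and their sources. Section~\ref{sec:L2} treats the $L^2$ setting and Section~\ref{sec:Lp} the $L^p$ setting.

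\section{Statement of the main results}\label{sec:results}

Put $\kappa_1=a(1)/\beta_1$ and $\kappa_0=a(0)/\mu_1$. For $2\le p<\infty$, the energy of a solution is
\[
E_p(t)=\frac1p\left(\int_0^1\big(|u_t|^p+a|u_x|^p\big)\,dx+\kappa_1|\eta_1|^p+\kappa_1\alpha_2|\eta_2|^p+\kappa_0|\zeta_1|^p\right).
\]
We write $E=E_2$, and we define the dissipation by
\[
D(t)=\int_0^1qu_t^2\,dx+\kappa_1\alpha_1\eta_1^2+\kappa_0\gamma_1\zeta_1^2 .
\]

Let us recall the standard construction of solutions. Subtracting $u_*$ from $u$, we may assume that $u(t,1)=\eta_2(t)$. Then \eqref{sys} reads $\dot U=\cA U$ in the Hilbert space
\[
\cH=\big\{(u,v,\eta_1,\eta_2,\zeta_1)\in H^1(0,1)\times L^2(0,1)\times\R^3:\ u(1)=\eta_2\big\},
\]
normed by $\sqrt{2E}$, where $v$ stands for $u_t$. The domain of $\cA$ is given by $u\in H^2$, $v\in H^1$, $v(1)=\eta_1$ and $v(0)=\zeta_1$. An integration by parts shows that $\langle\cA U,U\rangle=-D\le0$. Moreover, $I-\cA$ is onto. Indeed, eliminating the other components reduces this to a coercive Robin problem, in which
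\[
-(au')'+(1+q)u,\qquad \beta_1u'(1)+(1+\alpha_1+\alpha_2)u(1),\qquad -\mu_1u'(0)+(1+\gamma_1)u(0)
\]
are prescribed in $L^2\times\R^2$. By the Hille--Yosida theorem \cite[Chapter 7]{Brezis}, $\cA$ is densely defined and generates a contraction semigroup.

The orbits of this semigroup are the \emph{weak solutions}. Those starting in the domain of $\cA$ are the \emph{strong solutions}. They satisfy $u\in C(\R_+;H^2)\cap C^1(\R_+;H^1)\cap C^2(\R_+;L^2)$ and
\begin{equation}\label{Edot}
\dot E=-D.
\end{equation}
Every weak solution is a limit of strong solutions in the energy norm, uniformly in time.

The first result is \cite[Theorem 2.1]{DCNR}.

\begin{theorem}\label{thm:L2}
Assume (A1), (A2) and (A3). There are constants $M,\nu>0$ such that, for all initial data in $H^1(0,1)\times L^2(0,1)\times\R^3$, the weak solution of \eqref{sys} satisfies, for $t\ge0$,
\[
E(t)\le 3E(0)e^{-\nu t}\qquad\text{and}\qquad \max_{x\in[0,1]}|u(t,x)-u_*|^2\le ME(0)e^{-\nu t}.
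\]
\end{theorem}

The proof perturbs the energy into a Lyapunov functional, as in \cite{HZ,CNR,Coron}. The classical multipliers for localized damping are $mu_x$, with $m$ increasing outside $\omega$, and $ku$, with $k$ supported in $\omega$; see \cite{Komornik,Liu} and \cite[Section 3.1]{Coron}. We keep the first, and choose $m$ exponential as in \cite{DCNR} to handle the variation of $a$. The second creates a zeroth-order term, whose removal is the longest step of the multiplier proof in \cite{DCNR} and is the reason for the auxiliary solution in \cite{Coron}. We replace $ku$ by \emph{a primitive of $ku_x$}, and this term never appears. Nonlocal multipliers are an old device, see for instance \cite{ConradRao,MRR}; the simplification comes from this particular choice.

For the second result, set
\[
N_p(t)=\|u_t(t,\cdot)\|_{L^p}+\|u_x(t,\cdot)\|_{L^p}+|\eta_1(t)|+|\eta_2(t)|+|\zeta_1(t)|,\qquad 2\le p\le\infty,
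\]
and $X_p=C(\R_+;W^{1,p}(0,1))\cap C^1(\R_+;L^p(0,1))$.

\begin{theorem}\label{thm:Lp}
Assume (A1), (A2) and (A3). There are constants $M,\lambda>0$ such that, for every $p\in[2,\infty]$ and all initial data in $W^{1,p}(0,1)\times L^p(0,1)\times\R^3$, the weak solution of \eqref{sys} satisfies
\begin{equation}\label{Np}
N_p(t)\le Me^{-\lambda t}N_p(0)\qquad\text{for }t\ge0.
\end{equation}
If $p<\infty$, then $u\in X_p$, and there is a constant $M_p$, independent of the data, such that
\begin{equation}\label{Ep}
E_p(t)+\max_{x\in[0,1]}|u(t,x)-u_*|^p\le M_pE_p(0)e^{-p\lambda t}\qquad\text{for }t\ge0.
\end{equation}
\end{theorem}

The case $a\equiv1$, $2<p<\infty$ of \eqref{Ep} is \cite[Theorem 2.2]{DCNR}.

As in \cite{CN,DCNR}, we work with the Riemann invariants. Following a wave along a ray is classical \cite{RT}, and Neves, Ribeiro and Lopes \cite{NRL} showed that the coupling between the invariants of a one-dimensional hyperbolic system contributes only a compact operator. We use an elementary estimate in the same spirit: by the usual energy flux identity, the contribution of the coupling is bounded \emph{pointwise} by $C\sqrt E$. One round trip therefore multiplies each invariant by a fixed factor smaller than $1$, up to a bounded error that decays by Theorem~\ref{thm:L2}.

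\begin{remark}
For $p>2$, a weak solution in \cite{DCNR} has $u\in X_p$, solves the wave equation in distributions, and satisfies the boundary conditions through the traces of $u_t,u_x\in C([0,1];L^p_{\rm loc}(\R_+))$. Such a solution is a weak solution in our sense. Indeed, its averages over $[t,t+h]$ solve \eqref{sys} with averaged data. They lie in $C^1(\R_+;H^1)\cap C^2(\R_+;L^2)$, hence in $C(\R_+;H^2)$ by the equation. So they are strong solutions, and we can let $h\to0$.
\end{remark}

From now on, $C$ denotes a positive constant depending only on the coefficients of \eqref{sys} and on $\omega$. In particular, it does not depend on $p$ or on the solution.

\section{The $L^2$ setting -- Proof of Theorem \ref{thm:L2}}\label{sec:L2}

We begin with two weights. Fix $x_1<x_2$ in $\omega$ and put $L=2+\|a'/a\|_{L^\infty}$. Let $m$ be the Lipschitz function that is affine on $[x_1,x_2]$ and satisfies
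\[
m(x)=e^{Lx}-1\ \text{ on }[0,x_1],\qquad m(x)=1-e^{L(1-x)}\ \text{ on }[x_2,1].
\]
Then $m(0)=m(1)=0$. Outside $[x_1,x_2]$ we have $m'=L(1+|m|)$, so that $m'\ge2$ and $m'-ma'/a\ge2$ there. Hence, if $k\in C_c^1(\omega)$ is nonnegative and large enough on $[x_1,x_2]$,
\begin{equation}\label{PQ}
P:=\frac{m'}2-k\ge1\ \text{ a.e.\ outside }\omega,\qquad
Q:=\frac12\Big(m'-\frac{ma'}a\Big)+k\ge1\ \text{ a.e.\ in }(0,1).
\end{equation}
Fix such a $k$. Given a solution of \eqref{sys}, define
\[
w(t,x)=\eta_2(t)-\int_x^1k(y)u_x(t,y)\,dy
\]
and
\[
F(t)=\underbrace{\int_0^1mu_tu_x\,dx}_{F_1}+\underbrace{\int_0^1u_tw\,dx+\kappa_1\eta_1\eta_2+\kappa_0\zeta_1w(t,0)}_{F_2}.
\]

\begin{lemma}\label{lem:F}
Assume (A1), (A2) and (A3). There is a constant $K>0$ such that every strong solution satisfies
\[
|F|\le KE\qquad\text{and}\qquad \dot F\le-E+KD .
\]
\end{lemma}

\begin{proof}
Clearly $|w|\le C\sqrt E$, and so $|F|\le CE$. Since $k(1)=0$, an integration by parts gives
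\[
w_x=ku_x,\qquad w_t=ku_t+r,\qquad\text{where}\quad r(t,x)=\eta_1(t)+\int_x^1k'(y)u_t(t,y)\,dy .
\]
As $k'$ is supported in $\omega$, the remainder $r$ is controlled by the dissipation:
\begin{equation}\label{r}
|r|\le C\sqrt D .
\end{equation}

We now differentiate $F_1$ and $F_2$. The wave equation and $m(0)=m(1)=0$ yield
\begin{align*}
\dot F_1&=\int_0^1\Big(\frac m{2a}\big((au_x)^2\big)_x+\frac m2(u_t^2)_x-qmu_tu_x\Big)dx\\
&=-\frac12\int_0^1\Big(m'u_t^2+\Big(m'-\frac{ma'}a\Big)au_x^2\Big)dx+R_1,\qquad R_1=-\int_0^1qmu_tu_x\,dx .
\end{align*}
For $F_2$, we use
\[
\int_0^1(au_x)_xw\,dx=a(1)u_x(t,1)\eta_2-a(0)u_x(t,0)w(t,0)-\int_0^1kau_x^2\,dx .
\]
The two traces of $u_x$ cancel with those coming from $\kappa_1\dot\eta_1\eta_2$ and $\kappa_0\dot\zeta_1w(t,0)$. Since $w_t(t,0)=r(t,0)$, we are left with
\[
\dot F_2=\int_0^1k\big(u_t^2-au_x^2\big)\,dx-\kappa_1\alpha_2\eta_2^2+R_2,
\]
where
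\[
R_2=\int_0^1u_t(r-qw)\,dx+\kappa_1\eta_1(\eta_1-\alpha_1\eta_2)+\kappa_0\zeta_1\big(r(t,0)-\gamma_1w(t,0)\big).
\]

Each term of $R_1$ and $R_2$ is the product of one of $qu_t$, $\eta_1$, $\zeta_1$, $r$, whose size is at most $C\sqrt D$, with a factor of size at most $C\sqrt E$. Therefore
\[
\dot F\le-\int_0^1\big(Pu_t^2+Qau_x^2\big)\,dx-\kappa_1\alpha_2\eta_2^2+C\sqrt{DE}.
\]
By \eqref{PQ} and the boundedness of $P$,
\[
\dot F\le-2E+C\Big(\int_\omega u_t^2\,dx+\eta_1^2+\zeta_1^2\Big)+C\sqrt{DE}\le-E+CD,
\]
where the last step uses (A2), (A3) and Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
For a strong solution, put $V=2KE+F$. Lemma~\ref{lem:F} and \eqref{Edot} give
\[
KE\le V\le3KE\qquad\text{and}\qquad\dot V\le-E\le-\frac V{3K}.
\]
Thus $E(t)\le3E(0)e^{-\nu t}$ with $\nu=1/(3K)$. This extends to weak solutions by density. The second estimate follows because $u(t,1)-u_*=\eta_2(t)$, so that
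\begin{equation}\label{sup}
\max_{x\in[0,1]}|u(t,x)-u_*|\le|\eta_2(t)|+\|u_x(t,\cdot)\|_{L^1}\le C\sqrt{E(t)}. 
\end{equation}
This proves the theorem.
\end{proof}

\section{The $L^p$ setting -- Proof of Theorem \ref{thm:Lp}}\label{sec:Lp}

Let $c=\sqrt a$ be the wave speed and $T=2\int_0^1dx/c$ the duration of a round trip. Let $\chi:\R\to[0,1]$ be the even, $T$-periodic function defined by $\int_0^{\chi(y)}dx/c=y$ for $0\le y\le T/2$. It describes a ray bouncing between the two ends: outside $\frac T2\Z$,
\[
\chi'=\sigma\,c(\chi),\qquad\text{where }\sigma(y)\in\{-1,1\}\text{ and }\sigma(-y)=-\sigma(y).
\]
We gather the two Riemann invariants $cu_x\mp u_t$ into one function, $T$-periodic in $y$, and introduce a bounded $T$-periodic coefficient:
\[
\rho(t,y)=\big(cu_x-\sigma(y)u_t\big)(t,\chi(y)),\qquad b(y)=\tfrac12\big(q+\sigma(y)c'\big)(\chi(y)).
\]
For a strong solution, the wave equation gives $(\partial_t\pm c\,\partial_x)(cu_x\mp u_t)=\pm(qu_t-c'cu_x)$. Since $\rho(t,-y)=(cu_x+\sigma(y)u_t)(t,\chi(y))$, this can be written as
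\begin{equation}\label{transport}
\rho_t+\rho_y=-b(y)\rho(t,y)+b(-y)\rho(t,-y)\qquad\text{for }y\notin\tfrac T2\Z .
\end{equation}
At the points of $\frac T2\Z$, the function $\rho(t,\cdot)$ jumps by $-2\zeta_1(t)$ or by $2\eta_1(t)$. The contributions of $c'$ cancel over a period, so
\begin{equation}\label{delta}
\delta:=\int_0^Tb(y)\,dy=\int_0^1\frac qc\,dx>0 .
\end{equation}

\begin{lemma}\label{lem:ray}
Assume (A1), (A2) and (A3). For every weak solution and every $t\in[0,T]$,
\begin{equation}\label{ray}
\Big|\rho(t,y+t)-e^{-\int_y^{y+t}b}\,\rho(0,y)\Big|\le C\sqrt{E(0)}\qquad\text{for a.e.\ }y .
\end{equation}
\end{lemma}

\begin{proof}
By density, it is enough to treat strong solutions, since a sequence converging in $L^2$ has a subsequence converging a.e. Fix $y\notin\frac T2\Z$ and put
\[
f(s)=\rho(s,y+s),\qquad g(s)=\rho(s,-y-s),\qquad 0\le s\le T .
\]
Thus $f$ is the wave carried by the ray $s\mapsto\chi(y+s)$, and $g$ is the wave that crosses it. The two reflection times $s_1,s_2$ of the ray divide $[0,T]$ into three intervals.

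We first bound $g$ in $L^2$. The energy to the left of the ray,
\[
h(s)=\frac12\int_0^{\chi(y+s)}\big(u_t^2+au_x^2\big)(s,x)\,dx+\frac{\kappa_0}2\zeta_1(s)^2,
\]
satisfies $0\le h\le E(0)$. On each of the three intervals, the direction $\sigma=\sigma(y+s)$ is constant, and the computation that gives \eqref{Edot} yields
\[
\dot h=\frac{\sigma c}2\big(u_t^2+au_x^2\big)+au_xu_t-d=\frac{\sigma c}2\,g^2-d .
\]
Here $a$, $c$, $u_t$ and $u_x$ are evaluated on the ray, and $d=\int_0^{\chi(y+s)}qu_t^2\,dx+\kappa_0\gamma_1\zeta_1^2$ lies between $0$ and $D$. Hence $\frac c2g^2\le\sigma\dot h+D$. By \eqref{Edot}, the integral of the right-hand side over each interval is at most $2E(0)$. Consequently
\begin{equation}\label{flux}
\int_0^Tg(s)^2\,ds\le CE(0).
\end{equation}

We now integrate \eqref{transport} along the ray. The functions $u_t$ and $cu_x$ are continuous and belong to $H^1((0,T)\times(0,1))$. So, for a.e.\ $y$, the function $f$ is absolutely continuous on each of the three intervals, and there
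\[
\dot f=-b(y+s)f+b(-y-s)g .
\]
Its jumps $J_1,J_2$ at $s_1,s_2$ are values of $-2\zeta_1$ or $2\eta_1$, so $|J_i|\le C\sqrt{E(0)}$. With $B(s)=\int_y^{y+s}b$, we obtain, for a.e.\ $y$,
\[
e^{B(t)}f(t)-f(0)=\int_0^te^{B(s)}b(-y-s)g(s)\,ds+\sum_{s_i<t}e^{B(s_i)}J_i .
\]
Since $|B|\le T\|b\|_{L^\infty}$, estimate \eqref{ray} follows from \eqref{flux} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
Put $n(t)=\|\rho(t,\cdot)\|_{L^p(0,T)}$. Changing variables from $y$ to $x=\chi(y)$ shows that $n(t)$ is equivalent to $\|u_t(t,\cdot)\|_{L^p}+\|u_x(t,\cdot)\|_{L^p}$, with constants independent of $p$. Since $p\ge2$, we also have $\sqrt{E(0)}\le CN_p(0)$.

Take $L^p$ norms in \eqref{ray}. This gives $n(t)\le CN_p(0)$ for $0\le t\le T$. Next apply \eqref{ray} over a full period, to the solution started at time $t$. By \eqref{delta} and Theorem~\ref{thm:L2},
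\[
n(t+T)\le e^{-\delta}n(t)+C\sqrt{E(t)}\le e^{-\delta}n(t)+Ce^{-\nu t/2}N_p(0)\qquad\text{for }t\ge0 .
\]
Let $\lambda=\frac12\min\{\nu,\delta/T\}$. Then $z(t)=e^{\lambda t}n(t)$ satisfies
\[
z(t+T)\le e^{-\delta/2}z(t)+CN_p(0),
\]
and iterating gives $z(t)\le CN_p(0)$ for all $t\ge0$. Finally, Theorem~\ref{thm:L2} gives
\[
|\eta_1(t)|+|\eta_2(t)|+|\zeta_1(t)|\le C\sqrt{E(t)}\le Ce^{-\lambda t}N_p(0).
\]
This proves \eqref{Np}.

Now let $p<\infty$. Then $E_p$ is equivalent to $N_p^p$, so \eqref{Ep} follows from \eqref{Np} and \eqref{sup}. It remains to check that $u\in X_p$. For $t\in[0,T]$, the difference in \eqref{ray} is continuous in $t$ with values in $L^2(0,T)$ and bounded in $L^\infty(0,T)$. It is therefore continuous with values in $L^p(0,T)$. The term $e^{-\int_y^{y+t}b}\rho(0,y)$ is continuous in $L^p$ as well, and so are translations. Hence $\rho\in C([0,T];L^p(0,T))$. Repeating this on successive periods, we get $u_t,u_x\in C(\R_+;L^p(0,1))$, and thus $u\in X_p$.
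\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{Brezis}
H.~Brezis.
\newblock {\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
\newblock Springer, 2011.

\bibitem{CN}
Y.~Chitour and H.-M. Nguyen.
\newblock Exponential decay of solutions of damped wave equations in one dimensional space in the $L^p$ framework for various boundary conditions.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 30:38, 2024.

\bibitem{CNR}
Y.~Chitour, H.-M. Nguyen, and C.~Roman.
\newblock Lyapunov functions for linear damped wave equations in one-dimensional space with dynamic boundary conditions.
\newblock {\em Automatica}, 167:111754, 2024.

\bibitem{ConradMifdal}
F.~Conrad and A.~Mifdal.
\newblock Strong stability of a model of an overhead crane.
\newblock {\em Control Cybernet.}, 27(3):363--374, 1998.

\bibitem{ConradRao}
F.~Conrad and B.~Rao.
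\newblock Decay of solutions of the wave equation in a star-shaped domain with nonlinear boundary feedback.
\newblock {\em Asymptotic Anal.}, 7:159--177, 1993.

\bibitem{Coron}
J.-M. Coron.
\newblock Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping.
\newblock arXiv:2607.13811, 2026.

\bibitem{DCNR}
A.~Dahmani, Y.~Chitour, H.-M. Nguyen, and C.~Roman.
\newblock One dimensional wave equation with in-domain localized damping and Wentzell boundary conditions.
\newblock {\em J. Differential Equations}, 453:113880, 2026.
\newblock Theorem numbers and descriptions of proofs refer to arXiv:2503.22439, March 2025.

\bibitem{HZ}
A.~Haraux and E.~Zuazua.
\newblock Decay estimates for some semilinear damped hyperbolic problems.
\newblock {\em Arch. Ration. Mech. Anal.}, 100(2):191--206, 1988.

\bibitem{KMJC}
M.~Kafnemer, B.~Mebkhout, F.~Jean, and Y.~Chitour.
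\newblock $L^p$-asymptotic stability of 1D damped wave equations with localized and linear damping.
\newblock arXiv:2104.05679, 2021.

\bibitem{Komornik}
V.~Komornik.
\newblock {\em Exact Controllability and Stabilization: The Multiplier Method}.
\newblock Masson and Wiley, 1994.

\bibitem{Liu}
K.~Liu.
\newblock Locally distributed control and damping for the conservative systems.
\newblock {\em SIAM J. Control Optim.}, 35(5):1574--1590, 1997.

\bibitem{MRC}
\"O.~Morg\"ul, B.~P. Rao, and F.~Conrad.
\newblock On the stabilization of a cable with a tip mass.
\newblock {\em IEEE Trans. Automat. Control}, 39(10):2140--2145, 1994.

\bibitem{MRR}
J.~E. Mu\~noz Rivera and R.~Racke.
\newblock Global stability for damped Timoshenko systems.
\newblock {\em Discrete Contin. Dyn. Syst.}, 9(6):1625--1639, 2003.

\bibitem{NRL}
A.~F. Neves, H.~de~S. Ribeiro, and O.~Lopes.
\newblock On the spectrum of evolution operators generated by hyperbolic systems.
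\newblock {\em J. Funct. Anal.}, 67(3):320--344, 1986.

\bibitem{RT}
J.~Rauch and M.~Taylor.
\newblock Exponential decay of solutions to hyperbolic equations in bounded domains.
\newblock {\em Indiana Univ. Math. J.}, 24:79--86, 1974.

\bibitem{VFP}
N.~Vanspranghe, F.~Ferrante, and C.~Prieur.
\newblock Velocity stabilization of a wave equation with a nonlinear dynamic boundary condition.
\newblock {\em IEEE Trans. Automat. Control}, 67(12):6786--6793, 2022.

\end{thebibliography}
\end{document}
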